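\documentclass[leqno, 12pt]{article}
\usepackage{amsmath,amssymb}

\def \EE {\mathbb{E}}
\def \PP {\mathbb{P}}
\def \RR {\mathbb{R}}
\def \ZZ {\mathbb{Z}}
\def \e  {\epsilon}
\def \G  {\mathcal{G}}
\def \F  {\mathcal{F}}
\def \ii {\mathrm{i}}
\def \Op {\mathrm{O}_{\mathrm{p}}}
\def \op {\mathrm{o}_{\mathrm{p}}}
\def \Var {\mathrm{Var}}
\def \Cov {\mathrm{Cov}}

\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]

\title{Exact rates of equivalence of the jackknife and infinitesimal jackknife variance estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For functions of a mean whose gradient is H\"older continuous of order $h$, the worst-case order of the difference between the jackknife and infinitesimal jackknife variance estimators is determined for every population of finite variance. Necessary and sufficient conditions for the rate $n^{-h}$ follow. For trimmed L-statistics from a smooth population, the exponent $h$ improves to the optimal value $\min(2h,1)$ at almost all sample sizes.
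\end{abstract}

\section{Introduction}

The subject of this note is the size of the difference $\Delta_n = v_{jack}-v_{ijack}$ between the jackknife and infinitesimal jackknife variance estimators. For a function $g$ of the mean of $n$ real observations, Gottlieb (2003, Proposition 3.1) proved that
\begin{equation}
\label{rate}
   \Delta_n \ = \ \Op\big(n^{-h}\big)
\end{equation}
if $g'$ is globally H\"older continuous of order $h>1/2$ and the population has a moment of order $2+2h$. We find the exact worst-case order of $\Delta_n$ for every population of finite variance on $\RR^d$ and every $0<h\le 1$, requiring H\"older continuity only near the population mean. In particular, let $X$ and $X'$ be independent centered observations. When $h<1$, the bound (\ref{rate}) holds for all such $g$ {\it if and only if}
\begin{equation}
\label{lorentz}
   \EE \min\big(|X|,|X'|\big)^{4+2h} \ < \ \infty .
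\end{equation}
When $h=1$, it holds if and only if $t^3\,\PP(|X|>t)$ and the truncated third moments of $X$ are bounded. Both conditions are strictly weaker than a moment of order $2+h$, which turns out to be necessary and sufficient for the almost sure form of (\ref{rate}).

For a function of the mean, $v_{ijack}$ is the familiar delta-method estimate. A statistician may use $v_{jack}$ to avoid computing derivatives, or $v_{ijack}$ to avoid recomputing the statistic $n$ times. Our results say how much this choice can matter, also for data with heavy tails.

The consistency of $v_{jack}$ for functions of the mean goes back to Miller (1964), and Shao (1993) treats general differentiable functionals. Beran (1984) compared the two jackknives and the bootstrap under second-order differentiability. Gottlieb (2001, 2003) showed that a H\"older continuous first derivative is enough to compare the two jackknives. Later work includes error bounds for linear approximations to leave-out estimates in smooth estimating equations (Giordano et al.\ (2019)), the infinitesimal jackknife for resampled statistics (Peng et al.\ (2021)), and consistency of $v_{jack}$ in growing dimension and for generalized U-statistics (Lin et al.\ (2024), Juergens (2025)). We know of no earlier improvement of the hypotheses for (\ref{rate}), and of no converse.

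The reason that less than a moment of order $2+h$ is needed is a cancellation. Deleting an observation of size $t$ probes $g$ on the scale $t/n$, whereas the sample mean fluctuates on the much larger scale $n^{-1/2}$. Averaged over these fluctuations, the errors due to observations of very different sizes are nearly orthogonal. A Weierstrass function with random phases shows that no further cancellation is available.

Gottlieb (2003) also obtained (\ref{rate}) for trimmed L-statistics with a weight function that is H\"older continuous of order $h$. We show that his exponent cannot be improved for all $n$. If the population is smooth, however, it can be raised to $\min(2h,1)$, up to a logarithm, outside a set of sample sizes of density zero.

Section~\ref{back} fixes the notation and lists the classical facts we use. The main result, on functions of the mean, is proved in Section~\ref{mean}. Section~\ref{L} deals with L-statistics.

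\section{Background and definitions}
\label{back}

Let $X,x_1,x_2,\ldots$ be iid with law $p$, and write $m=n-1$ throughout. Let $\e_n$ be the empirical measure of $x_1,\ldots,x_n$, and $\e_{ni}$ that of the same sample without $x_i$. Means, variances and covariances under $\e_n$ are written $\EE_n$, $\Var_n$ and $\Cov_n$; thus $\EE_n f(x)=\frac1n\sum f(x_i)$. For a real functional $T$, the {\it pseudovalues} and the {\it jackknife variance estimator} are
\[
   Q_{ni} = nT(\e_n)-mT(\e_{ni}), \qquad
   v_{jack} = \frac1m\sum_{i=1}^n\big(Q_{ni}-\overline{Q_n}\big)^2 ,
\]
where $\overline{Q_n}$ is the average pseudovalue. The {\it influence function} $\phi_p(x)$ is the derivative of $t\mapsto T(p+t(\delta(x)-p))$ at $t=0+$. The {\it infinitesimal jackknife estimator} of Jaeckel (1972) is $v_{ijack}=\EE_n\phi_{\e_n}^2$. Both are estimators of $\sigma^2=\EE\,\phi_p(X)^2$.

The letters $c$ and $C$ denote positive constants that do not depend on $n$ or on the data. We need three facts about iid vectors $Y,Y_1,Y_2,\ldots$ in $\RR^d$.

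\begin{itemize}
\item[(A)] If the law of $Y$ is not carried by an affine hyperplane, then $\PP(Y_1+\cdots+Y_k\in B)\le Ck^{-d/2}$ for all $k\ge1$ and all unit cubes $B$ (Esseen (1968)).

\item[(B)] If $s_n\to\infty$ and $Y_1+\cdots+Y_n=\Op(s_n)$, then $\max_{i\le n}|Y_i|=\Op(s_n)$,
\[
  n\,\EE\min\big(1,|Y|^2/s_n^2\big)\le C, \qquad\hbox{and}\qquad
  n\,\big|\EE[\,Y;\,|Y|\le s_n]\big|\le Cs_n .
\]
This is the necessity half of the classical convergence criterion for iid triangular arrays (Kallenberg (2002), Chapter 15), applied along weakly convergent subsequences.

\item[(C)] If $d=1$ and $\EE Y=0$, then almost surely $|Y_1+\cdots+Y_n|\le1$ for infinitely many $n$ (Chung and Fuchs (1951)).
\end{itemize}

\section{Functions of the mean}
\label{mean}

Let $p$ be a law on $\RR^d$ with a finite second moment, other than a point mass. We translate so that $\EE X=0$. For $0<h\le1$, let $\G_h$ be the class of measurable $g:\RR^d\to\RR$ that have a H\"older continuous gradient of order $h$ in some neighborhood of $0$. The functional $T$ is $g$ of the mean. With $S=x_1+\cdots+x_n$, we have
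\[
   v_{ijack}=\Var_n\big(\nabla g(S/n)\cdot x\big),
\]
which almost surely is defined for all large $n$.

The rate of equivalence is governed by the statistic
\[
 W_n \ = \
 \begin{cases}
   \displaystyle \Big(\frac1{n^2}\sum_{i,j=1}^n \min\big(|x_i|,|x_j|\big)^{4+2h}\Big)^{1/2} & \hbox{if } h<1,\\[3ex]
   \displaystyle \Big|\frac1n\sum_{i=1}^n x_i^{\otimes3}\Big| & \hbox{if } h=1 .
 \end{cases}
\]
Here $x^{\otimes 3}$ is the array of all products of three coordinates of $x$. It carries the Euclidean norm, so that $|x^{\otimes3}|=|x|^3$.

\begin{proposition}
\label{Main}
Let $0<h\le1$ and $1\le b_1\le b_2\le\cdots$. Then
\[
   v_{jack}-v_{ijack}=\Op\big(b_n n^{-h}\big)\quad\hbox{for every } g\in\G_h
\]
if and only if $W_n=\Op(b_n)$.
\end{proposition}

The proof starts from an expansion of the pseudovalues like that of Gottlieb (2003). It also borrows two standard devices of Fourier analysis, Bernstein's dyadic estimate for H\"older functions and the random series of Paley and Zygmund (see Zygmund (1959), Chapters V and VI).

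\medskip
\noindent {\bf Proof}: \quad Put $M_n=\max_{i\le n}|x_i|$, which is $o(\sqrt n)$ almost surely because the variance is finite. Let $H(t)=\PP(|X|>t)$ and $H_n(t)=\frac1n\#\{i\le n:|x_i|>t\}$. When $h<1$, the monotonicity of $H_n$ gives, for every $s>0$,
\begin{equation}
\label{dyadic}
   W_n^2=(4+2h)\int_0^\infty t^{3+2h}H_n(t)^2\,dt
   \ \asymp\ \sum_{k\in\ZZ}\big\{(s2^k)^{2+h}H_n(s2^k)\big\}^2 ,
\end{equation}
with constants that depend only on $h$.

\medskip
\noindent {\it Step 1: the leading term.} The points $S/n$, $S/m$ and $(S-x_i)/m$ tend to $0$ almost surely, uniformly in $i$. Multiplying $g$ by a smooth cutoff if necessary, we may therefore assume that $\nabla g$ is globally H\"older continuous. The gradient of $G(z)=m^{1+h}g(z/m)$ has the same H\"older constant. Define
\[
   \rho(z,x)=G(z)-G(z-x)-x\cdot\nabla G(z), \qquad A_n(z)=\EE_n\big[x\,\rho(z,x)\big].
\]
Since $\rho(z,x)=\int_0^1x\cdot\{\nabla G(z-ux)-\nabla G(z)\}\,du$, we have
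\begin{equation}
\label{rho}
   |\rho(z,x)|\le C|x|^{1+h},\qquad |\rho(z,x)-\rho(z',x)|\le C|x|\,|z-z'|^h .
\end{equation}
Let $\gamma_n=\nabla g(S/m)$. Up to a term that does not depend on $i$, the pseudovalue $Q_{ni}$ equals $\gamma_n\cdot x_i+m^{-h}\rho(S,x_i)$. Hence
\[
   \frac mn\, v_{jack}=\Var_n(\gamma_n\cdot x)+2m^{-h}\Cov_n\big(\gamma_n\cdot x,\rho(S,x)\big)+m^{-2h}\Var_n\,\rho(S,x).
\]
The following estimates hold almost surely. The first term is $v_{ijack}+o(m^{-h})$, because $S/m-S/n=o(1/m)$. The last term is $o(m^{-h})$, because
\[
  m^{-h}\,\EE_n|x|^{2+2h}\le (M_n^2/m)^h\,\EE_n|x|^2\longrightarrow0 .
\]
By the Cauchy--Schwarz inequality $v_{jack}$ is then bounded, and replacing $m/n$ by $1$ costs $O(1/n)$. Finally, the covariance is $\gamma_n\cdot A_n(S)+o(1)$, since $\EE_n\rho(S,x)$ is bounded and $S/n\to0$. Thus
\begin{equation}
\label{lead}
   m^h\Delta_n \ = \ 2\gamma_n\cdot A_n(S)+O(1)\qquad\hbox{almost surely.}
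\end{equation}
Steps 2--4 show that $W_n=\Op(b_n)$ implies $A_n(S)=\Op(b_n)$. As $\gamma_n$ converges, this proves sufficiency.

\medskip
\noindent {\it Step 2: averaging over $S$.} Fix $\lambda\ge1$, on which constants may now depend, and put
\[
   R=\lambda\sqrt n,\qquad I_n=R^{-d}\int_{|z|\le2R}|A_n(z)|^2\,dz .
\]
Restricting $g$ to the linear span of the support of $p$ changes neither $\Delta_n$ nor $W_n$, so we assume that this span is $\RR^d$. We claim that it is then enough to prove $I_n=\Op(b_n^2)$ for each $\lambda$.

Since $\EE X=0$, there is a $K$ such that the law of $X$ given $|X|\le K$ is not carried by an affine hyperplane. Let $\F_n$ be generated by the vectors $x_i1\{|x_i|>K\}$, $i\le n$. The function
\[
   A_n^*(z)=\EE_n\big[x\,\rho(z,x);\,|x|>K\big]
\]
is $\F_n$-measurable. By (\ref{rho}), $|A_n-A_n^*|\le C$, and $A_n$ oscillates by at most $C\,\EE_n|x|^2$ on any unit cube. Given $\F_n$, the sum $S$ is a known vector plus a sum of $k$ iid vectors with the conditional law just mentioned, where $k=\#\{i\le n:|x_i|\le K\}$. The $\F_n$-measurable event $k\ge cn$ has probability tending to one. On this event, (A) gives
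\begin{align*}
   \EE\big[\,|A_n^*(S)|^2\,1\{|S|\le R\}\,\big|\,\F_n\big]
   &\ \le\ Cn^{-d/2}\sum_B\sup_B|A_n^*|^2 \\
   &\ \le\ CI_n+C\big(1+\EE_n|x|^2\big)^2
\end{align*}
for large $n$, where $B$ runs over the unit lattice cubes that meet the ball $|z|\le R$. If $I_n=\Op(b_n^2)$, the conditional Markov inequality shows that $A_n(S)1\{|S|\le R\}=\Op(b_n)$. The claim follows because $\PP(|S|>R)\le\lambda^{-2}\,\EE|X|^2$.

\medskip
\noindent {\it Step 3: a Fourier bound, and sufficiency for $h<1$.} Take a smooth function $\chi$ that equals $1$ for $|z|\le3$ and $0$ for $|z|\ge4$, and set
\[
   F(z)=\chi(z/R)\,\big\{G(z)-G(0)-z\cdot\nabla G(0)\big\}.
\]
This function is not random. The H\"older constant of $\nabla F$ is bounded uniformly in $n$, as one sees by passing to $R^{-1-h}F(Rz)$. Subtracting an affine function from $G$ does not change $\rho$. So on the event $M_n\le R$, whose probability tends to one, we may replace $G$ by $F$ in $I_n$. Plancherel's theorem then yields
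\begin{equation}
\label{planch}
   I_n\le CR^{-d}\int|\widehat F(\xi)|^2\,|\mu_n(\xi)|^2\,d\xi ,
\end{equation}
where
\[
   \mu_n(\xi)=\EE_n\big[x\,\kappa(\xi\cdot x)\big],\qquad \kappa(u)=1-e^{-\ii u}-\ii u .
\]
Note that $|\kappa(u)|\le2\min(|u|,u^2)$ and $|\kappa(u)-u^2/2|\le|u|^3$.

The support of $F$ has volume at most $CR^d$, so
\[
  \int|\nabla F(z+v)-\nabla F(z)|^2dz\le CR^d|v|^{2h}
\]
for every $v$. Take for $v$ each coordinate vector multiplied by $t>0$, apply Plancherel's theorem, and add. Since $\sum_k|e^{\ii t\xi_k}-1|^2\ge ct^2|\xi|^2$ for $|\xi|\le2/t$, we get
\begin{equation}
\label{bern}
   \int_{|\xi|\le2/t}|\xi|^4\,|\widehat F(\xi)|^2\,d\xi\ \le\ CR^d\,t^{2h-2}.
\end{equation}

Suppose that $h<1$. For $1/t\le|\xi|\le2/t$ we have $|\mu_n(\xi)|\le2|\xi|^2\,\EE_n[\,|x|^2\min(t,|x|)]$. Splitting (\ref{planch}) into dyadic shells and using (\ref{bern}) gives
\[
   I_n\le C\sum_{j\in\ZZ}\Big\{2^{j(h-1)}\,\EE_n\big[\,|x|^2\min(2^j,|x|)\big]\Big\}^2 .
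\]
Put $a_k=2^{k(2+h)}H_n(2^k)$ and group the observations with $2^k<|x_i|\le2^{k+1}$. The expression in braces is then at most
\[
   8\sum_{k\in\ZZ}a_k\min\big(2^{(j-k)h},\,2^{(j-k)(h-1)}\big).
\]
Because $0<h<1$, this is the convolution of $(a_k)$ with a summable sequence. Young's inequality and (\ref{dyadic}) give $I_n\le C\sum a_k^2\le CW_n^2$ on the event $M_n\le R$, as required.

\medskip
\noindent {\it Step 4: sufficiency for $h=1$.} Let $c_n=(nb_n)^{1/3}$. By (B), applied with $Y=X^{\otimes3}$ and $s_n=c_n^3$, we have $M_n=\Op(c_n)$ and
\begin{equation}
\label{three}
\begin{gathered}
   nH(c_n)\le C,\qquad n\,\EE\big[|X|^6;|X|\le\lambda c_n\big]\le Cc_n^6,\\
   \big|\EE[X^{\otimes3};|X|\le c_n]\big|\le Cb_n .
\end{gathered}
\end{equation}
Define
\[
   \Theta(t)=t^3H(t)+\big|\EE[X^{\otimes3};|X|\le t]\big| .
\]
We claim that
\begin{equation}
\label{theta}
   \Theta(t)\le Cb_n\qquad\hbox{for } 0<t\le\lambda c_n .
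\end{equation}
This is trivial for $t<c_1$. Otherwise let $k\le n$ be the largest index with $c_k\le t$. Then $t^3\le2\lambda^3kb_n$, and (\ref{three}) at the index $k$ gives $\Theta(t)\le2t^3H(c_k)+Cb_k\le Cb_n$.

Let $\tau=\lambda c_n$ and fix $\xi\ne0$. On the event $M_n\le\tau$, the vector $\mu_n(\xi)/|\xi|^2$ coincides with an average of $n$ independent copies of
\[
   Z=|\xi|^{-2}X\,\kappa(\xi\cdot X)\,1\{|X|\le\tau\}.
\]
By (\ref{three}), $\EE|Z|^2/n\le Cc_n^6/n^2=Cb_n^2$. With $t=\min(\tau,1/|\xi|)$, the bounds on $\kappa$ give
\[
   |\EE Z|\le\Theta(t)+|\xi|\,\EE\big[|X|^4;|X|\le t\big]+2|\xi|^{-1}\EE\big[|X|^2;t<|X|\le\tau\big].
\]
By (\ref{theta}), $H(u)\le Cb_nu^{-3}$ for $u\le\tau$. Hence the two expectations on the right are at most $Cb_nt$ and $Cb_n/t$, and the second vanishes unless $t=1/|\xi|$. So $|\EE Z|\le Cb_n$, uniformly in $\xi$. Now (\ref{planch}), and (\ref{bern}) with $t\to0$, imply
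\[
   \EE\big[I_n;\,M_n\le\min(\tau,R)\big]\le Cb_n^2R^{-d}\int|\xi|^4|\widehat F(\xi)|^2d\xi\le Cb_n^2 .
\]
The same argument applies, with $R$ unchanged, when $\tau$ is any larger constant multiple of $c_n$. Since $M_n=\Op(c_n)$, it follows that $I_n=\Op(b_n^2)$.

\medskip
\noindent {\it Step 5: necessity for $h=1$.} For $u\in\RR^d$, take $g(x)=u\cdot x+\frac12(u\cdot x)^2$. Then $\rho(z,x)=-\frac12(u\cdot x)^2$, and (\ref{lead}) reads
\[
   m\Delta_n=-(1+o(1))\,\EE_n(u\cdot x)^3+O(1).
\]
So $\EE_n(u\cdot x)^3=\Op(b_n)$ for every $u$, and $W_n=\Op(b_n)$ by polarization.

\medskip
\noindent {\it Step 6: necessity for $h<1$.} If $|x|>t$, some coordinate of $x$ exceeds $t/\sqrt d$ in modulus. By (\ref{dyadic}), $W_n$ is therefore at most a constant times the sum of the corresponding statistics for the $d$ coordinates. Using functions of a single coordinate, we may assume that $d=1$.

Let $\theta_0,\theta_1,\ldots$ be uniform on $[0,2\pi]$, independent of each other and of the data. Put $a=1+\sum_{j\ge0}2^{-jh}$ and
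\[
   g_\theta(x)=ax+\sum_{j\ge0}2^{-j(1+h)}\cos(2^jx+\theta_j).
\]
For every $\theta$ we have $g_\theta'\ge1$ and
\[
   |g_\theta'(x)-g_\theta'(y)|\le\sum_{j\ge0}2^{-jh}\min(2,2^j|x-y|)\le C|x-y|^h .
\]
With $t_j=m2^{-j}$, the leading term for $g_\theta$ is
\[
   A_n(S)=\sum_{j\ge0}t_j^{1+h}\,\mathrm{Re}\big\{e^{\ii(\theta_j+S/t_j)}\mu_n(1/t_j)\big\}.
\]
Since $u-\sin u$ is odd and increasing,
\[
   |\mu_n(1/t)|\ \ge\ -\mathrm{Im}\,\mu_n(1/t)=\EE_n\big[x\{x/t-\sin(x/t)\}\big]\ \ge\ (1-\sin1)\,tH_n(t).
\]
Fix data with $M_n\le m$. As functions of $\theta$, the terms of $A_n(S)$ are independent centered cosines. By (\ref{dyadic}) with $s=m$,
\[
   \EE_\theta A_n(S)^2\ge c\sum_{j\ge0}\big\{t_j^{2+h}H_n(t_j)\big\}^2\ge cW_n^2 ,
\]
while $\EE_\theta A_n(S)^4\le3\{\EE_\theta A_n(S)^2\}^2$. The Paley--Zygmund inequality gives
\begin{equation}
\label{pz}
   \PP_\theta\big(|A_n(S)|\ge cW_n\big)\ge1/12 .
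\end{equation}

Suppose that $W_n$ is not $\Op(b_n)$. Then there are $\eta>0$ and $n_1<n_2<\cdots$ such that $\PP(W_n>kb_n,\ M_n\le m)\ge\eta$ for $n=n_k$. For this $n$, let $\pi_k(\theta)$ be the probability, over the data, that $|A_n(S)|\ge ckb_n$. By (\ref{pz}) and Fubini's theorem, $\EE_\theta\pi_k\ge\eta/12$. As $\pi_k\le1$, Fatou's lemma gives $\EE_\theta\limsup_k\pi_k\ge\eta/12$. Hence there is a fixed $\theta$ for which $A_n(S)$ is not $\Op(b_n)$. Since $\gamma_n\ge1$, (\ref{lead}) shows that $\Delta_n$ is not $\Op(b_nn^{-h})$ for this $g_\theta$. \hfill $\square$

\medskip
We can now say exactly which populations admit the rate $n^{-h}$.

\begin{proposition}
\label{Tails}
{\rm (i)} Let $h<1$. Then $\Delta_n=\Op(n^{-h})$ for every $g\in\G_h$ if and only if
\[
   \int_0^\infty t^{3+2h}\,\PP(|X|>t)^2\,dt<\infty ,
\]
that is, if and only if (\ref{lorentz}) holds.

{\rm (ii)} $\Delta_n=\Op(1/n)$ for every $g\in\G_1$ if and only if
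\[
   \sup_{t>0}\Big\{t^3\,\PP(|X|>t)+\big|\EE[X^{\otimes3};|X|\le t]\big|\Big\}<\infty .
\]

{\rm (iii)} Let $h\le1$. Then $\Delta_n=O(n^{-h})$ almost surely for every $g\in\G_h$ if and only if $\EE|X|^{2+h}<\infty$.
\end{proposition}

\noindent {\bf Proof}: \quad (i) We apply Proposition~\ref{Main} with $b_n=1$. If the integral diverges, then $W_n\to\infty$ almost surely, by (\ref{dyadic}), the Glivenko--Cantelli theorem and Fatou's lemma. For the converse, $\EE H_n^2\le H^2+H/n$ implies
\begin{equation}
\label{Wbound}
   \EE\big[W_n^2;M_n\le\tau\big]\le C\int_0^\tau t^{3+2h}\Big\{H(t)^2+\frac{H(t)}n\Big\}\,dt .
\end{equation}
If the integral in (i) converges, then $H(t)\le Ct^{-2-h}$ by monotonicity. For $\tau=\lambda n^{1/(2+h)}$ the right side of (\ref{Wbound}) is bounded in $n$. Also $\PP(M_n>\tau)\le nH(\tau)$, which is uniformly small for large $\lambda$. So $W_n=\Op(1)$.

(ii) If $W_n=\Op(1)$, then $\Theta$ is bounded by (\ref{theta}). Conversely, let $\Theta$ be bounded and put $\tau=\lambda n^{1/3}$. Again $nH(\tau)$ is uniformly small for large $\lambda$. The average $\EE_n[x^{\otimes3};|x|\le\tau]$ has bounded mean, and its total variance is at most $C\tau^3/n$. So $W_n=\Op(1)$, and Proposition~\ref{Main} applies.

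(iii) Sufficiency follows from (\ref{lead}) and $|A_n|\le C\,\EE_n|x|^{2+h}$. If the moment is infinite, it is infinite for some coordinate, so we may take $d=1$. Let $g'(x)=1+|x|^h$. Then $\gamma_n\ge1$ and
\[
   A_n(0)=(1+h)^{-1}\,\EE_n|x|^{2+h}\longrightarrow\infty\qquad\hbox{almost surely.}
\]
By (C), $|S|\le1$ for infinitely many $n$. Along these $n$, the difference $A_n(S)-A_n(0)$ is bounded by (\ref{rho}). Hence (\ref{lead}) gives $\limsup n^h\Delta_n=\infty$ almost surely. \hfill $\square$

\medskip
For example, let $h<1$ and $H(t)\asymp t^{-2-h}(\log t)^{-b}$ for large $t$. The rate $n^{-h}$ holds throughout $\G_h$ in probability exactly when $b>1/2$, and almost surely exactly when $b>1$. For Student's distribution with three degrees of freedom, $\Delta_n=\Op(1/n)$ for every $g\in\G_1$, although the third absolute moment is infinite.

Proposition~\ref{Main} also gives the rate when (\ref{rate}) fails. If $h<1$ and $H(t)\asymp t^{-r}$ for large $t$, the best rate valid throughout $\G_h$ is
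\[
   \begin{cases}
     n^{-h} & \hbox{if } r>2+h,\\
     n^{-h}\sqrt{\log n} & \hbox{if } r=2+h,\\
     n^{(2+h)/r-1-h} & \hbox{if } 2<r<2+h .
   \end{cases}
\]
The upper bounds follow from (\ref{Wbound}) with $\tau=\lambda n^{1/r}$. For the lower bounds, use (\ref{pz}) with $W_n\ge M_n^{2+h}/n$ in the third case. In the second case, use the fact that $H_n\ge H/2$ on $[0,n^{1/(4r)}]$ with probability tending to one. In the first case $W_n$ stays away from $0$, and Step 1 shows that the remainder in (\ref{lead}) is $o(1)$ when $h<1$.

\section{Trimmed L-statistics}
\label{L}

Now let $p$ be a law on $\RR$ with quantile function $P^{-1}$, and let
\[
   L(p)=\int_0^1P^{-1}(s)\,\ell(s)\,ds .
\]
The weight $\ell$ is H\"older continuous of order $h\in(0,1]$ on $[0,1]$ and vanishes outside $[\alpha,1-\alpha]$, where $0<\alpha<1/2$. No moments are assumed. Put $\Gamma(s,t)=s\wedge t-st$ and, for $1\le j,k\le m$,
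\[
   \Gamma_{jk}=\Gamma(j/n,k/n),\qquad \ell_k=\ell(k/n),\qquad w_k=m\int_{(k-1)/m}^{k/m}\ell(s)\,ds .
\]
Let $D_k=x_{(k+1)}-x_{(k)}$ be the sample spacings. When $x_{(r)}$ is deleted, the $k$th remaining order statistic is $x_{(k)}+D_k1\{r\le k\}$. Up to a term common to all $r$, the corresponding pseudovalue is therefore $-\sum_kw_kD_k1\{r\le k\}$. This gives the first of the identities
\begin{equation}
\label{forms}
   \frac mn\,v_{jack}=\sum_{j,k}\Gamma_{jk}w_jw_kD_jD_k,\qquad
   v_{ijack}=\sum_{j,k}\Gamma_{jk}\ell_j\ell_kD_jD_k .
\end{equation}
The second is the usual plug-in formula (Gottlieb (2003), Section 4). As $k/n$ lies between $(k-1)/m$ and $k/m$, we have $|w_k-\ell_k|\le Cn^{-h}$, and (\ref{rate}) follows for every $p$. For a smooth population much more is usually true.

\begin{proposition}
\label{Double}
Suppose that $P^{-1}$ has a positive Lipschitz derivative $q$ on an open interval containing $[\alpha,1-\alpha]$. Then there is a nonrandom set of integers of natural density one along which
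\[
   v_{jack}-v_{ijack}=\Op(r_n),\qquad
   r_n=\begin{cases} n^{-2h}\log^2n & \hbox{if } h\le1/2,\\ 1/n & \hbox{if } h>1/2 .\end{cases}
\]
\end{proposition}

Along this set, the two estimators agree to within $\op(n^{-1/2})$ as soon as $h>1/4$, whereas (\ref{rate}) needs $h>1/2$. The proof identifies $\Delta_n$ with the error of a Riemann sum. The treatment of such errors by Fourier coefficients and divisor counts is classical; see Ruch and Weber (2006).

\medskip
\noindent {\bf Proof}: \quad Only the indices with $k/n$ within $1/m$ of $[\alpha,1-\alpha]$ contribute to (\ref{forms}), and we restrict $j$ and $k$ to these. Write $q_k=q(k/n)$. Represent $x_{(k)}$ as $P^{-1}$ of $(Y_0+\cdots+Y_{k-1})/(Y_0+\cdots+Y_n)$, where the $Y_k$ are independent standard exponential variables. These ratios equal $k/n+\Op(n^{-1/2})$ uniformly in $k$, so that
\[
   D_k=n^{-1}Y_k\big\{q_k+\Op(n^{-1/2})\big\}\qquad\hbox{uniformly in } k .
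\]
Only $O(n^3)$ pairs of the products $Y_jY_k$ are correlated, and $\EE Y_jY_k=1$ for $j\ne k$. For uniformly bounded nonrandom coefficients $c_{jk}$, Chebyshev's inequality therefore gives
\begin{equation}
\label{spacings}
   \sum_{j,k}c_{jk}D_jD_k=n^{-2}\sum_{j,k}c_{jk}q_jq_k+\Op(n^{-1/2}).
\end{equation}
Define
\[
   \psi(s)=\int\Gamma(s,t)\ell(t)q(t)\,dt,\qquad f=\ell q\psi,\qquad
   \sigma_n^2=n^{-2}\sum_{j,k}\Gamma_{jk}\ell_j\ell_kq_jq_k ,
\]
with $f=0$ outside $[\alpha,1-\alpha]$. Then $\psi$ is Lipschitz and $\sigma^2=\int f$. By the definition of $w_k$, every Lipschitz function $a$ satisfies $\frac1n\sum_kw_ka(k/n)=\int\ell a+O(1/n)$, uniformly over bounded sets in the Lipschitz norm. Hence
\begin{equation}
\label{quad}
   \frac1n\sum_j\Gamma_{jk}w_jq_j=\psi(k/n)+O(1/n),\qquad
   \frac1n\sum_kw_kq_k\psi(k/n)=\sigma^2+O(1/n).
\end{equation}
By (\ref{forms}) and (\ref{spacings}), $v_{jack}=\Op(1)$. Taking $c_{jk}=n^h\Gamma_{jk}(w_jw_k-\ell_j\ell_k)$ in (\ref{spacings}) and using (\ref{quad}), we obtain
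\begin{equation}
\label{determ}
   \Delta_n=\sigma^2-\sigma_n^2+\Op\big(n^{-h-1/2}+n^{-1}\big).
\end{equation}
With $e_k=w_k-\ell_k$ we have $w_jw_k-\ell_j\ell_k=w_je_k+e_jw_k-e_je_k$. Another use of (\ref{quad}) gives
\begin{equation}
\label{riemann}
   \sigma^2-\sigma_n^2=-2R_n(f)+O\big(n^{-2h}+n^{-1}\big),
\end{equation}
where $R_n(f)=\frac1n\sum_{k=1}^nf(k/n)-\int_0^1f$. The remainders in (\ref{determ}) and (\ref{riemann}) are of order at most $r_n$, so it remains to bound $R_n(f)$. If $h=1$, then $R_n(f)=O(1/n)$ for all $n$. Assume that $h<1$.

Extended with period one, $f$ is H\"older continuous of order $h$. By two theorems of Bernstein (Zygmund (1959), Chapters III and VI), its Fej\'er mean $f_*$ of degree $N^2$ and its Fourier coefficients satisfy
\[
   \|f-f_*\|_\infty\le CN^{-2h},\qquad \sum_{M<|k|\le2M}|\widehat f(k)|^2\le CM^{-2h}.
\]
Moreover $|\widehat{f_*}|\le|\widehat f|$, and $R_n(f_*)$ is the sum of $\widehat{f_*}(k)$ over the nonzero multiples $k$ of $n$. Let $\tau(k)$ be the number of divisors of $k$ in $(N,2N]$. For $N\ge2$,
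\[
   \sum_{1\le k\le M}\tau(k)^2\le M\sum_{N<n,n'\le2N}\frac{\gcd(n,n')}{nn'}
   \le\frac M{N^2}\sum_{b\le2N}b\Big(\frac{2N}b\Big)^2\le CM\log N .
\]
The Cauchy--Schwarz inequality on each dyadic block of frequencies now yields
\[
   \frac1N\sum_{N<n\le2N}|R_n(f)|\le CN^{-2h}+\frac{C\sqrt{\log N}}N\sum_{j\ge0,\ 2^j\le N}(2^jN)^{1/2-h}.
\]
The right side is $O(N^{-2h}\log^{3/2}N)$ if $h\le1/2$, and $o(1/N)$ if $h>1/2$. In both cases it is $o(r_N)$. So only $o(N)$ integers $n\in(N,2N]$ have $|R_n(f)|>r_n$, and the set of all such $n$ has density zero. \hfill $\square$

\medskip
Gottlieb (2003) also considers the variant $\int x\,\ell(P(x))\,p(dx)$ of $L$. Proposition~\ref{Double} holds for it too, with $v_{ijack}$ as in (\ref{forms}). Indeed, with probability tending to one the relevant observations have no ties, and $w_k$ becomes $\ell(k/m)$. Thus $\sigma_{n-1}^2$ replaces $\sigma^2$ in (\ref{determ}), and one intersects two sets of density one.

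For $L$, the exceptional set cannot be dispensed with and the exponent cannot be raised.

\begin{proposition}
\label{Sharp}
Let $p$ be uniform on $[0,1]$.

{\rm (i)} For each $h<1$ there is a weight $\ell$ as above for which $\Delta_n$ is not $\op(n^{-h})$.

{\rm (ii)} For each $h\le1$ there is a weight $\ell$ as above for which $\Delta_n$ is not $\op(n^{-\min(2h,1)})$ along any set of density one.
\end{proposition}

\noindent {\bf Proof}: \quad Let $\chi\ge0$ be a nonzero smooth function supported in $[\alpha,1-\alpha]$. Put $\nu=1$ for (i), and $\nu=2$ for the case $h<1/2$ of (ii), so that $\nu h<1$. Choose integers $N_j$, each a proper divisor of the next, with $N_{j-1}^2=o(N_j^{1-\nu h})$. Let $Z_j$ be the set of fractions in $[0,1]$ with denominator $N_j$ if $\nu=1$, and with denominator at most $N_j$ if $\nu=2$. These sets increase, and $\#Z_j\le2/\delta_j$, where $\delta_j=N_j^{-\nu}$. Define
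\[
   u_j(s)=\delta_j^{h-1}\min\{\mathrm{dist}(s,Z_j),\delta_j\},\qquad \ell=\chi\sum_ju_j .
\]
Since $|u_j(s)-u_j(t)|\le\min(\delta_j^h,\delta_j^{h-1}|s-t|)$ and $\delta_{j+1}\le\delta_j/2$, the weight $\ell$ is H\"older continuous of order $h$.

Let $n=N_j$ if $\nu=1$, and $N_j/2<n\le N_j$ if $\nu=2$. At the points $k/n$, the weight $\ell$ agrees with $\ell^\circ=\chi\sum_{i<j}u_i$. This function is bounded uniformly in $j$ and has Lipschitz constant $O(N_{j-1}^2)$. Hence
\[
   \sigma^2-\sigma_n^2=\iint\Gamma(s,t)\,(\ell-\ell^\circ)(s)\,(\ell+\ell^\circ)(t)\,ds\,dt+O(N_{j-1}^2/n).
\]
All factors are nonnegative, so the integral is at least $\int\chi\psi u_j$. The function $\chi\psi$ has a positive lower bound on some fixed interval, and the points within $\eta\delta_j$ of $Z_j$ have measure at most $4\eta$. Taking $\eta$ small, we get $\int\chi\psi u_j\ge c\delta_j^h$. By (\ref{determ}), $\Delta_n\ge cn^{-\nu h}+\op(n^{-\nu h})$ along these $n$. When $\nu=2$ they form a set of positive upper density, which meets every set of density one infinitely often.

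For the case $h\ge1/2$ of (ii), take $\ell=-\chi''$, so that $\psi=\chi$ and $\sigma^2=\int(\chi')^2$. Taylor's formula gives $n(w_k-\ell_k)=(k/n-\frac12)\,\ell'(k/n)+O(1/n)$. By (\ref{forms}), (\ref{spacings}) and integration by parts,
\[
   n\Delta_n\ \longrightarrow\ \sigma^2-\int_0^1(2s-1)\chi(s)\chi'''(s)\,ds\ =\ -2\sigma^2\ \ne\ 0
\]
in probability. \hfill $\square$

\section*{References}

\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Beran, R. (1984). Jackknife approximations to bootstrap estimates. {\it Ann. Statist.} 12, 101--118.
\item Chung, K. L. and Fuchs, W. H. J. (1951). On the distribution of values of sums of random variables. {\it Mem. Amer. Math. Soc.} 6.
\item Esseen, C. G. (1968). On the concentration function of a sum of independent random variables. {\it Z. Wahrsch. Verw. Gebiete} 9, 290--308.
\item Giordano, R., Stephenson, W., Liu, R., Jordan, M. I. and Broderick, T. (2019). A Swiss army infinitesimal jackknife. {\it Proceedings of AISTATS 2019}.
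\item Gottlieb, A. D. (2001). Asymptotic accuracy of the jackknife variance estimator for certain smooth statistics. arXiv:math/0109002.
\item Gottlieb, A. D. (2003). Asymptotic equivalence of the jackknife and infinitesimal jackknife variance estimators for some smooth statistics. arXiv:math/0301363.
\item Jaeckel, L. A. (1972). The infinitesimal jackknife. Bell Laboratories Memorandum MM 72-1215-11.
\item Juergens, J. R. (2025). Jackknife variance estimation for H\'ajek-dominated generalized U-statistics. arXiv:2509.12356.
\item Kallenberg, O. (2002). {\it Foundations of Modern Probability}, 2nd ed. Springer.
\item Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.
\item Miller, R. G. (1964). A trustworthy jackknife. {\it Ann. Math. Statist.} 35, 1594--1605.
\item Peng, W., Mentch, L. and Stefanski, L. (2021). Bias, consistency, and alternative perspectives of the infinitesimal jackknife. arXiv:2106.05918.
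\item Ruch, J.-J. and Weber, M. (2006). On Riemann sums. {\it Note di Matematica} 26.
\item Shao, J. (1993). Differentiability of statistical functionals and consistency of the jackknife. {\it Ann. Statist.} 21, 61--75.
\item Zygmund, A. (1959). {\it Trigonometric Series}, 2nd ed., Vol. I. Cambridge University Press.
\end{list}

\end{document}
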